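\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bu}{\bm{u}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cA}{\textup{(A)}}
\newcommand{\cC}{\textup{(C)}}
\newcommand{\cD}{\textup{(D)}}
\newcommand{\cDz}{\textup{(D$_0$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\title{Necessary and Sufficient Conditions:\\ The Small-Error Analysis of Optimally-Transported GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

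\begin{document}
\maketitle

\begin{abstract}
\citet{Kato} shows that the assumptions of \citet{SS} do not make optimally-transported GMM (OTGMM) consistent in correctly specified models. That comment recovers consistency under a quadratic growth bound, and asymptotic normality under an assumed rate and an assumed expansion of the transport cost. We identify the missing condition. It concerns bounded adjustments of a single observation and requires no growth bound. For overidentified moments of finite rank, including all moments that are polynomial in the data or in the parameter, we prove under the usual regularity conditions that it is necessary and sufficient for consistency, and also for asymptotic normality, throughout the class of models whose moments have the same increments. For general moments, we derive the rate and the expansion from a related condition. In linear instrumental-variable regression, the criterion is exact for each individual model: OTGMM is asymptotically normal if and only if the regressor satisfies $s\Pr(\norm{r}>s)\to0$. Otherwise, it can be root-$n$ consistent with a non-Gaussian limit.
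\end{abstract}

\section{Introduction}
\citet{SS} introduces optimally-transported GMM (OTGMM), which estimates an overidentified moment model by moving the observations as little as possible until the sample moments vanish. Theorems~2 and~3 of that study, its small-error analysis, assert consistency and asymptotic normality when the model is correctly specified. \citet{Kato} refutes both assertions with a smooth model in which moving two observations makes a false parameter feasible at almost no cost. That comment then proves consistency when the increments of the moments grow at most quadratically and have a square-integrable slope. Its normality theorem takes the root-$n$ rate and a uniform quadratic expansion of the transport cost as hypotheses.

In this study, we determine what has to be added to the original assumptions. We ask whether the growth bound can be removed, whether the rate and the expansion can be derived, and whether the resulting conditions are necessary. All results concern global minimizers of the original constrained problem.

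\subsection{A Counterexample in Linear Regression with Instruments}
We first show that Theorem~3 can fail in linear instrumental-variable regression. In that model, OTGMM is asymptotically normal if and only if the regressor $r$ satisfies $s\Pr(\norm r>s)\to0$ as $s\to\infty$. When the regressor is scalar and this quantity diverges, the estimator is root-$n$ consistent and has an explicit non-Gaussian limit. In the counterexample of \citet{Kato}, normality fails because consistency does. Here, it fails separately.

\subsection{Necessary and Sufficient Conditions}
The transport cost at the true parameter is $O_p(n^{-1})$, so the \emph{sum} of the squared adjustments is $O_p(1)$. No observation moves far, and only the behavior of the moments within a bounded distance of the data matters. We describe this behavior by two conditions on the distribution of one observation, called \cC{} and \cD{}.

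Condition \cC{} gives consistency, and a rescaled version contains the consistency theorem of \citet{Kato}. Condition \cD{} gives the rate, the cost expansion, and asymptotic normality. Both allow polynomials of any degree, exponentials, and kinks.

Our main result, Theorem~\ref{thm:main}, is a converse. A condition on the increments $g(z,\theta)-g(x,\theta)$ of the moment function cannot distinguish $g$ from a recentered function $g(z,\theta)+m(\theta)$. For moments of finite rank, we show that \cC{} is equivalent to consistency under every recentering that preserves identification, and also to asymptotic normality under every such recentering. In this class, which includes the counterexample of \citet{Kato}, no weaker condition on the increments can repair either theorem. We also give necessary and sufficient conditions for the cost expansion in an individual model.

\subsection{Organization}
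Section~\ref{sec:setup} fixes notation and recalls earlier results. Section~\ref{sec:iv} treats linear instrumental-variable regression. Sections~\ref{sec:suff} and~\ref{sec:nec} establish sufficiency and necessity, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{OTGMM and Earlier Results}\label{sec:setup}
\subsection{Setup}
Let $x_1,\ldots,x_n$ be i.i.d.\ copies of $x\in\X\subset\R^{d_x}$, let $\Theta\subset\R^{d_\theta}$ with $d_\theta\ge1$, and let $g:\X\times\Theta\to\R^{d_g}$. These sets and this function are Borel, and probability spaces are complete, so the suprema below are measurable. We write $\En$ for a sample average, $\norm\cdot$ for the Euclidean or operator norm, and w.p.a.1 for ``with probability approaching one.''

An \emph{adjustment} is a vector $\bu=(u_1,\ldots,u_n)$ with $x_i+u_i\in\X$ for every $i$, and $\norm\bu^2=\sum_i\norm{u_i}^2$. The pair $(\theta,\bu)$ is \emph{feasible} if $\sum_i g(x_i+u_i,\theta)=0$. The transport cost is
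\[
\widehat Q(\theta)=\frac1{2n}\inf\{\norm\bu^2:(\theta,\bu)\text{ is feasible}\}.
\]
A global minimizer is a feasible pair with the least $\norm\bu$. The set of their parameter components is $\widehat\Theta_n$, and $\widehat\theta_n$ is any measurable selection from it.

We refer to the following regularity requirements as Condition \cA{}.
\begin{enumerate}[label=(A\arabic*)]
\item $\X$ is closed and convex, and $x\in\operatorname{int}\X$ almost surely. $\Theta$ is compact and is the closure of its interior, and $\theta_0\in\operatorname{int}\Theta$. The function $g$ is continuous.
\item $\E[\sup_\theta\norm{g(x,\theta)}]<\infty$, and $\theta_0$ is the unique zero of $b(\theta)=\E[g(x,\theta)]$. The variance $\Omega_g$ of $g(x,\theta_0)$ is finite and positive definite.
\item Each $g(z,\cdot)$ is differentiable at $\theta_0$, and $\sup_{\theta\ne\theta_0}\norm{g(x,\theta)-g(x,\theta_0)}/\norm{\theta-\theta_0}$ is integrable. The matrix $G=\E[\partial_{\theta'}g(x,\theta_0)]$ has full column rank.
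\item Almost surely, $g(\cdot,\theta_0)$ is differentiable at $x$, with Jacobian $H(x)$. The matrix $M=\E[H(x)H(x)']$ is finite and positive definite.
\end{enumerate}
Up to the technical requirements in (A1), the nonsingularity of $\Omega_g$, and differentiability in $\theta$ at every $z$, these are implied by Assumptions~2--11 of \citet{SS}. We do not include their Assumption~7, H\"older continuity of $H$. The counterexample in \citet[Proposition~3.1]{Kato} satisfies both \cA{} and that assumption.

Let $Z_n=\sqrt n\,\En[g(x,\theta_0)]$ and $Z\sim\mathcal N(0,\Omega_g)$, and define
\[
J_n(h)=(Z_n+Gh)'M^{-1}(Z_n+Gh),\qquad \Pi=(G'M^{-1}G)^{-1}G'M^{-1},\qquad V=\Pi\Omega_g\Pi'.
\]

\subsection{The Corrections to Theorems~2 and~3}
Theorem~6.1 of \citet{Kato} proves consistency from the usual GMM conditions, $\widehat Q(\theta_0)=o_p(1)$, and the bound
\begin{equation}\label{eq:kato}
\sup_\theta\norm{g(z,\theta)-g(x,\theta)}\le L(x)\norm{z-x}+C\norm{z-x}^2,\qquad \E[L(x)^2]<\infty,
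\end{equation}
for all $x,z\in\X$. On $\X=\R^{d_x}$, this excludes cubic and exponential moments. Theorem~6.2 of that comment obtains the limit $\mathcal N(0,V)$ from two hypotheses. Under \cA{}, and with $M$ as the matrix in the quadratic form, they are
\begin{gather}
\sup_{\theta\in\widehat\Theta_n}\sqrt n\norm{\theta-\theta_0}=O_p(1),\label{eq:rate}\\
\sup_{\norm h\le T}\bigl|2n\widehat Q(\theta_0+h/\sqrt n)-J_n(h)\bigr|=o_p(1)\quad\text{for every }T>0.\label{eq:exp}
\end{gather}

\subsection{Relation to Wasserstein Projections}
At a fixed parameter, $\widehat Q$ is related to the Wasserstein profile function of \citet{BKM}. That study obtains limits of the form $Z'M^{-1}Z$, and \citet{LBGN} gives higher-order expansions. Both work under sufficient smoothness and growth conditions. Their problem allows a small fraction of an observation's mass to be sent far away, whereas OTGMM moves each observation as a whole.

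The penalized supremum in \eqref{eq:gamma} below is a truncated form of the one in the duality theory of \citet{BM} and \citet{GK}. The weight in Condition \cD{} comes from the stochastic equicontinuity condition of \citet{PP}. The idea that a few adjusted observations can make a false parameter optimal is due to \citet{Kato}.

\section{A Counterexample to Theorem~3}\label{sec:iv}
Let $x=(y,r',w')'$ consist of an outcome, $d_\theta$ regressors, and $d_g>d_\theta$ instruments. Take $\X=\R^{1+d_\theta+d_g}$, so that every coordinate may be adjusted, and set
\begin{equation}\label{eq:iv}
g(x,\theta)=w(y-r'\theta),\qquad \varepsilon=y-r'\theta_0.
\end{equation}
Here, $G=-\E[wr']$. The integrability required by \cA{} is that of $\varepsilon^2$, $\norm w^2$, $\varepsilon^2\norm w^2$, and $\norm w\norm r$. Two-stage least squares is asymptotically normal under \cA{}.

\begin{theorem}[Exact condition in linear instrumental-variable regression]\label{thm:iv}
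Suppose that model \eqref{eq:iv} satisfies \cA{}.
\begin{enumerate}
\item If $s\Pr(\norm r>s)\to0$ as $s\to\infty$, then $\sqrt n(\widehat\theta_n-\theta_0)\dto\mathcal N(0,V)$.
\item Otherwise, there is a $c>0$ such that, for every $T\ge1$,
\[
\limsup_{n\to\infty}\Pr\Bigl(\inf_{\theta\in\widehat\Theta_n}\sqrt n\norm{\theta-\theta_0}>T\Bigr)\ge cT^{-d_\theta}.
\]
In particular, $\sqrt n(\widehat\theta_n-\theta_0)$ does not converge to any Gaussian distribution.
\item If $d_\theta=1$ and $s\Pr(|r|>s)\to\infty$, then
\[
\sqrt n(\widehat\theta_n-\theta_0)\dto-\frac{Z'Z}{G'Z}.
\]
\end{enumerate}
\end{theorem}

For an example, let $w\sim\mathcal N(0,I_2)$, let $(\varepsilon,\nu)$ be a nondegenerate centered normal vector independent of $w$, and let $r=w_1\norm w^{-\alpha}+\nu$ with $1<\alpha<4$. Since $\E[\norm w^{2-\alpha}]<\infty$, this model satisfies \cA{} and Assumptions~2--11. The tail $\Pr(|r|>s)$ has exact order $s^{-2/(\alpha-1)}$. The conclusion of Theorem~3 therefore holds if and only if $\alpha<3$, and part (iii) applies when $\alpha>3$.

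\section{Sufficient Conditions}\label{sec:suff}
\subsection{Conditions on a Single Observation}
Define the increment of the moments, its envelope, and its linearization error by
\begin{gather*}
\Delta(x,u,\theta)=g(x+u,\theta)-g(x,\theta),\qquad \overline\Delta(x,u)=\sup_\theta\norm{\Delta(x,u,\theta)},\\
\rho_\theta(x,u)=\norm{\Delta(x,u,\theta)-H(x)u}.
\end{gather*}
All three are set to zero when $x+u\notin\X$. For a function $\omega(x,u)\ge0$ with $\omega(x,0)=0$, define
\begin{equation}\label{eq:gamma}
\Gamma_R(\omega)=\E\Bigl[\min\Bigl\{1,\ \sup_{\norm u\le R}\bigl(\omega(x,u)-\norm u^2\bigr)\Bigr\}\Bigr].
\end{equation}
This is the expected gain from moving one observation, net of cost and capped at one. We call a sequence $(\omega_n)$ of such functions \emph{negligible} if $n\Gamma_R(c\,\omega_n)\to0$ for all $c,R>0$. Our conditions are as follows.
\begin{itemize}[leftmargin=3em]
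\item[\cC] For every $R>0$, $\Gamma_R(t\overline\Delta)=o(t)$ as $t\downarrow0$.
\item[\cDz] For every $R>0$, $\Gamma_R(t\rho_{\theta_0})=o(t^2)$ as $t\downarrow0$.
\item[\cD] The sequence $\omega_n^D=\sup_\theta\rho_\theta/(\sqrt n+n\norm{\theta-\theta_0})$ is negligible.
\end{itemize}
By monotonicity in $t$, \cC{} says that $n^{-1}\overline\Delta$ is negligible, and \cDz{} says that $n^{-1/2}\rho_{\theta_0}$ is negligible.

We say that $g$ has \emph{finite rank} if the components of $g(\cdot,\theta)$, for $\theta\in\Theta$, span a finite-dimensional space of functions. This holds whenever $g$ is a finite sum of products of a function of $z$ and a function of $\theta$. Examples are polynomials of bounded degree in $z$ or in $\theta$, minimum-distance moments $f(z)-m(\theta)$, and the counterexample of \citet{Kato}.

\begin{proposition}[Verification of the conditions]\label{prop:verify}
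Suppose that \cA{} holds.
\begin{enumerate}
\item \cD{} implies \cC{} and \cDz{}. If $g$ has finite rank, then \cC{} and \cDz{} together imply \cD{}.
\item If $H$ exists and is H\"older continuous on $\X$, then \cDz{} holds.
\item Suppose that, for every $R$, there is a function $\ell_R$ with $\overline\Delta(x,u)\le\ell_R(x)\norm u$ for $\norm u\le R$. If $s\Pr(\ell_R(x)>s)\to0$ for every $R$, then \cC{} holds. If $\E[\ell_R(x)^2]<\infty$ for every $R$ and, almost surely, $\rho_\theta(x,u)/\norm u\to0$ as $(u,\theta)\to(0,\theta_0)$, then \cD{} holds.
\item Let $\X=\R^{d_x}$, and let $g$ be a polynomial of bounded degree in $z$. Let $D(x)$ be the supremum over $\theta$ of the norms of all partial derivatives of $g(\cdot,\theta)$ at $x$ of order at least one. Then, \cC{} holds if and only if $s\Pr(D(x)>s)\to0$.
\end{enumerate}
\end{proposition}

By part (ii), Assumption~7 of the original study already gives \cDz{}. By part (iii), \cD{} holds for bounded data and any continuously differentiable $g$, however fast it grows. Part (iii) also covers exponential moments under exponential integrability, and kinks that the data hit with probability zero.

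\subsection{Consistency (Theorem~2)}
The next theorem does not require \cA{} and allows any order of magnitude for the cost at $\theta_0$.

\begin{theorem}[Consistency without a growth bound]\label{thm:cons}
Suppose that $\Theta$ is compact, that $b$ is continuous with the unique zero $\theta_0$, and that $\sup_\theta\norm{\En[g(x,\theta)]-b(\theta)}\pto0$. Suppose that $\widehat\Theta_n\neq\emptyset$ w.p.a.1 and that $n\widehat Q(\theta_0)=O_p(a_n^2)$ for constants $a_n>0$. If $n^{-1}\overline\Delta(x,a_nu)$ is negligible, then
\[
\sup_{\theta\in\widehat\Theta_n}\norm{\theta-\theta_0}\pto0.
\]
These hypotheses hold with $a_n=1$ under \cA{} and \cC{}. They hold for some $a_n$ under the assumptions of Theorem~6.1 in \citet{Kato}.
\end{theorem}

\subsection{Asymptotic Normality (Theorem~3)}
\begin{theorem}[Rate, cost expansion, and asymptotic normality]\label{thm:an}
Suppose that \cA{} and \cD{} hold. Then, $\widehat\Theta_n\ne\emptyset$ w.p.a.1, relations \eqref{eq:rate} and \eqref{eq:exp} hold, and
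\begin{equation}\label{eq:lin}
\sqrt n(\widehat\theta_n-\theta_0)=-\Pi Z_n+o_p(1)\dto\mathcal N(0,V).
\end{equation}
Suppose also that $\partial_{z'}g$ exists and is continuous on $(\operatorname{int}\X)\times\Theta$. Then, w.p.a.1, each global minimizer $(\widehat\theta_n,\widehat\bu)$ has a multiplier $\widehat\lambda$ such that $\widehat u_i=\partial_{z'}g(x_i+\widehat u_i,\widehat\theta_n)'\widehat\lambda$ whenever $x_i+\widehat u_i\in\operatorname{int}\X$, and
\begin{equation}\label{eq:mult}
\sqrt n\,\widehat\lambda=-M^{-1}(I-G\Pi)Z_n+o_p(1).
\end{equation}
\end{theorem}

Equations \eqref{eq:lin} and \eqref{eq:mult} give $G'\sqrt n\,\widehat\lambda=o_p(1)$ and $Z_n+G\sqrt n(\widehat\theta_n-\theta_0)+M\sqrt n\,\widehat\lambda=o_p(1)$. These are the two expansions assumed for the $\chi^2_{d_g-d_\theta}$ test in \citet[Proposition~7.3]{Kato}.

\section{Necessity of the Conditions}\label{sec:nec}
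\subsection{The Missing Assumption in Theorems~2 and~3}
A \emph{recentering} of $g$ is a moment function $g(z,\theta)+m(\theta)$, where $m$ is continuous, $m$ vanishes near $\theta_0$, and $\theta_0$ is the only zero of $b+m$. The distribution of $x$ is held fixed. Recentering does not change $\Delta$, $G$, $M$, or $\Omega_g$. It preserves \cA{}, Assumptions~2--11, and every condition on the increments, including \eqref{eq:kato}.

\begin{theorem}[Necessary and sufficient condition (Theorems~2 and~3 in \citet{SS})]\label{thm:main}
Suppose that \cA{} and \cDz{} hold, that $g$ has finite rank, and that $d_g>d_\theta$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Condition \cC{} holds.
\item For every recentering of $g$, the OTGMM estimator is consistent.
\item For every recentering of $g$, we have $\sqrt n(\widehat\theta_n-\theta_0)\dto\mathcal N(0,V)$.
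\end{enumerate}
If \cC{} fails, there are a recentering and a $\delta>0$ for which
\begin{equation}\label{eq:incons}
\limsup_{n\to\infty}\Pr\Bigl(\widehat\Theta_n\ne\emptyset,\ \inf_{\theta\in\widehat\Theta_n}\norm{\theta-\theta_0}\ge\delta\Bigr)>0.
\end{equation}
When $d_g=d_\theta+1$, the function $m$ can be chosen infinitely differentiable.
\end{theorem}

Every violation of \cC{} in this class thus yields a counterexample to Theorem~2. For moments that are polynomial in $z\in\R^{d_x}$, the assumption missing from the original study is exactly $s\Pr(D(x)>s)\to0$. The quantifier over recenterings in (b) cannot be removed: in Theorem~\ref{thm:iv}(iii), \cC{} fails and the estimator is consistent.

The difficulty in the proof is that adjustments that make a distant parameter cheap can also lower the cost near $\theta_0$. We choose $m$ so that any adjustment that shifts the sample moments appreciably can be shortened to a feasible one. Such an adjustment is never optimal. With probability bounded away from zero, the remaining adjustments cannot make a parameter near $\theta_0$ competitive. For $d_g>d_\theta+1$, the construction uses a space-filling curve and gives only a continuous $m$, which is all that the original assumptions require away from $\theta_0$.

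\subsection{The Quadratic Approximation to the Transport Cost}
The next result involves no recentering, and its first part does not require finite rank.

\begin{theorem}[Exact conditions for the cost expansion]\label{thm:cost}
Suppose that \cA{} holds.
\begin{enumerate}
\item We have $2n\widehat Q(\theta_0)\dto Z'M^{-1}Z$ if and only if \cDz{} holds.
\item If $g$ is affine in $\theta$, then \eqref{eq:exp} holds if and only if \cD{} holds.
\end{enumerate}
\end{theorem}

For moments that are affine in $\theta$, hypothesis \eqref{eq:exp} is therefore equivalent to a condition on one observation. By Theorem~\ref{thm:an}, it also makes hypothesis \eqref{eq:rate} redundant.

\section{Conclusion}\label{sec:concl}
Under correct specification, the behavior of OTGMM is governed by what bounded adjustments of single observations can do to the moments. Conditions \cC{} and \cD{} turn this observation into consistency and normality theorems that assume no growth bound, rate, or expansion. For finite-rank moments, \cC{} is the weakest condition on the increments that restores Theorems~2 and~3. In linear instrumental-variable regression, it becomes a tail condition that decides asymptotic normality in each model. We do not claim that \cC{} is necessary without finite rank, and we do not address the large-error analysis.

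\appendix
\section{Preliminary Lemmas}\label{app:lemmas}
\subsection{Negligible Sequences}
\begin{lemma}\label{lem:crit}
Let $W_n(R)=\sup_{\norm\bu\le R}\sum_i\omega_n(x_i,u_i)$, with the supremum over $u_i\in\R^{d_x}$. The sequence $(\omega_n)$ is negligible if and only if $W_n(R)\pto0$ for every $R$.
\end{lemma}

\begin{proof}
Fix $c$ and $R$, and let $\phi_n(x)=\sup_{\norm u\le R}(c\,\omega_n(x,u)-\norm u^2)\in[0,\infty]$. We have $\sum_i\phi_n(x_i)\pto0$ if and only if $(\E[e^{-\phi_n}])^n\to1$. Since $1-e^{-t}$ lies between $\min\{1,t\}/2$ and $\min\{1,t\}$, this is equivalent to $n\Gamma_R(c\,\omega_n)\to0$.

If $(\omega_n)$ is negligible, then $cW_n(R)\le R^2+\sum_i\phi_n(x_i)=R^2+o_p(1)$ for every $c$. Hence, $W_n(R)\pto0$.

Conversely, take any $u_1,\ldots,u_n$ with $\norm{u_i}\le R$. Split the indices into consecutive blocks, closing a block as soon as its sum of $\norm{u_i}^2$ reaches $R^2$. There are at most $1+\norm\bu^2/R^2$ blocks, and each has norm at most $2R$. Therefore,
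\[
\sum_i\bigl(c\,\omega_n(x_i,u_i)-\norm{u_i}^2\bigr)\le cW_n(2R)\bigl(1+\norm\bu^2/R^2\bigr)-\norm\bu^2.
\]
On the event $cW_n(2R)\le R^2$, taking the supremum gives $\sum_i\phi_n(x_i)\le cW_n(2R)=o_p(1)$.
\end{proof}

It follows that a sequence dominated by a finite sum of multiples of negligible sequences is negligible. In the next lemma, the \emph{first half} consists of the indices $i\le\lceil n/2\rceil$.

\begin{lemma}\label{lem:half}
\begin{enumerate}
\item If $(\omega_n)$ is not negligible, there are $R,\epsilon>0$ such that, with probability bounded away from zero along a subsequence, some $\bu$ supported on the first half has $\norm\bu\le R$ and $\sum_i\omega_n(x_i,u_i)>\epsilon$.
\item For any $v_1,\ldots,v_n\in\R^k$, some subset of these vectors has a sum of norm at least $(2k)^{-1}\sum_i\norm{v_i}$.
\item Suppose that \cA{} holds. Let $E_n$ be events determined by the first half, with $\Pr(E_n)\ge p>0$ along a subsequence. For each bounded $B\subset\R^{d_g}$, there is a $c>0$ such that, along this subsequence, $\liminf\Pr(E_n,\,Z_n\in U)\ge c\operatorname{vol}(U)$ for all open $U\subset B$.
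\end{enumerate}
\end{lemma}

\begin{proof}
(i) $W_n(R)$ is at most the sum of the corresponding suprema over the two halves, and the second is stochastically no larger than the first. Apply Lemma~\ref{lem:crit}.

(ii) Choose the coordinate with the largest sum of absolute values. Keep the vectors whose sign in that coordinate accounts for at least half of this sum.

(iii) Write $Z_n=Z_n^{(1)}+Z_n^{(2)}$ according to the two halves. Choose $K$ with $\Pr(\norm{Z_n^{(1)}}>K)\le p/2$ for all $n$. By independence,
\[
\Pr(E_n,\,Z_n\in U)\ge\frac p2\inf_{\norm z\le K}\Pr(z+Z_n^{(2)}\in U).
\]
If $z_n\to z$, the portmanteau theorem gives $\liminf\Pr(z_n+Z_n^{(2)}\in U)\ge\Pr(z+Z/\sqrt2\in U)$. The claim follows from compactness, because the density of $Z$ is bounded below on bounded sets.
\end{proof}

\subsection{Exactly Feasible Adjustments}
Suppose that \cA{} holds in the rest of this appendix. By dominated convergence, the expectation of
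\[
\sup_{0<\norm{\theta-\theta_0}\le\delta}\norm{g(x,\theta)-g(x,\theta_0)-\partial_{\theta'}g(x,\theta_0)(\theta-\theta_0)}\big/\norm{\theta-\theta_0}
\]
tends to zero with $\delta$. Hence, $b$ has derivative $G$ at $\theta_0$, and
\begin{equation}\label{eq:mom}
\sup_{\norm h\le T}\norm{\sqrt n\,\En[g(x,\theta_0+h/\sqrt n)]-Z_n-Gh}=o_p(1).
\end{equation}
Conditions (A1) and (A2) make $b$ continuous and give uniform convergence of $\En[g(x,\theta)]$ to $b(\theta)$ \citep[Lemma~2.4]{NM}. Using the first fact near $\theta_0$ and uniform convergence elsewhere, we find a $c_0>0$ such that, w.p.a.1,
\begin{equation}\label{eq:sep}
\norm{\En[g(x,\theta)-g(x,\theta_0)]}\ge c_0\norm{\theta-\theta_0}\quad\text{for all }\theta\in\Theta.
\end{equation}
The feasible set is closed and $\Theta$ is compact, so a global minimizer exists whenever some pair is feasible.

Write $H_i=H(x_i)$ and $L_n\bu=n^{-1/2}\sum_iH_iu_i$, so that $L_nL_n'\pto M$. Let $B_n$ be the set of $x$ such that $\norm{H(x)}\le n^{1/5}$ and
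\[
x+u\in\operatorname{int}\X,\qquad\rho_{\theta_0}(x,u)\le\eta_n\norm u\qquad\text{for all }\norm u\le n^{-1/5}.
\]
By (A1) and (A4), $\Pr(x\in B_n)\to1$ if $\eta_n\to0$ slowly enough. What follows remains valid if $B_n$ is replaced by subsets whose probabilities tend to one.

Call an adjustment \emph{small} if $\max_i\norm{u_i}\le n^{-1/5}$ and $u_i=0$ whenever $x_i\notin B_n$. Call an index set $\I$ \emph{$R$-large} if it arises from $\{i:x_i\in B_n\}$ by deleting at most $R^2n^{2/5}$ indices. For every such set,
\begin{equation}\label{eq:large}
\frac1n\sum_{i\notin\I}\norm{H_i}^2\le\En\bigl[\norm{H(x)}^21\{x\notin B_n\}\bigr]+R^2n^{-1/5}=o_p(1).
\end{equation}
Thus, $M_\I=n^{-1}\sum_{i\in\I}H_iH_i'\pto M$ uniformly over $R$-large sets.

\begin{lemma}\label{lem:feas}
Let $\Theta_n\subset\Theta$. Suppose that, for every $R'$,
\begin{equation}\label{eq:small}
\sup\Bigl\{n^{-1/2}\sum_i\rho_\theta(x_i,u_i):\theta\in\Theta_n,\ \bu\text{ small},\ \norm\bu\le R'\Bigr\}\pto0.
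\end{equation}
Fix $R$ and $K$. Then, w.p.a.1, for every $\theta\in\Theta_n$, $R$-large $\I$, and $\norm Y\le K$, some adjustment supported on $\I$ satisfies
\[
n^{-1/2}\sum_i\Delta(x_i,u_i,\theta)=-Y,\qquad\norm\bu^2\le Y'M^{-1}Y+o_p(1),
\]
where the remainder is uniform.
\end{lemma}

\begin{proof}
For $\norm v\le K+1$, set $u_i(v)=n^{-1/2}H_i'M_\I^{-1}v$ on $\I$ and $u_i(v)=0$ elsewhere. Then, $L_n\bu(v)=v$ and $\norm{\bu(v)}^2=v'M_\I^{-1}v$. W.p.a.1, this norm is bounded by a constant and $\max_i\norm{u_i(v)}=O(n^{-3/10})$, so $\bu(v)$ is a small adjustment. By \eqref{eq:small},
\[
n^{-1/2}\sum_i\Delta(x_i,u_i(v),\theta)=v+e(v),
\]
where $e$ is continuous and uniformly $o_p(1)$. When $\sup\norm e\le1$, Brouwer's theorem gives a fixed point of $v\mapsto-Y-e(v)$ in the ball of radius $K+1$. This point solves the required equation and equals $-Y+o_p(1)$.
\end{proof}

For $\Theta_n=\{\theta_0\}$, the supremum in \eqref{eq:small} is at most $\eta_nR'$. Condition \cA{} alone therefore gives $\widehat\Theta_n\ne\emptyset$ w.p.a.1 and
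\begin{equation}\label{eq:upper}
2n\widehat Q(\theta_0)\le J_n(0)+o_p(1).
\end{equation}

\subsection{Moments of Finite Rank}
Let $\Theta^*=(\operatorname{int}\Theta)\setminus\{\theta_0\}$.

\begin{lemma}\label{lem:rank}
If $g$ has finite rank, then $g(z,\theta)=b(\theta)+A(\theta)f(z)$, where $f:\X\to\R^k$ and $A$ are continuous, $\E[f(x)]=0$, and $\norm{A(\theta)-A(\theta_0)}\le c_A\norm{\theta-\theta_0}$ for some $c_A>0$. There are $\theta_1,\ldots,\theta_k\in\Theta^*$ such that $N(v)=\max_{1\le l\le k}\norm{A(\theta_l)v}_\infty$ is a norm. In particular, $\overline\Delta(x,u)$ lies between two positive multiples of $\norm{f(x+u)-f(x)}$.
\end{lemma}

\begin{proof}
Consider the span of the constants and the components of $g(\cdot,\theta)$ for $\theta\in\Theta^*$. In a finite-dimensional space of functions, the coordinates of a function are fixed linear combinations of its values at finitely many points. The span is therefore closed under pointwise limits. Since $\Theta^*$ is dense, it contains the components of $g(\cdot,\theta)$ for all $\theta\in\Theta$.

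Choose a basis $1,f_1,\ldots,f_k$ in which $f_l$ is a component of some $g(\cdot,\theta_l)$, $\theta_l\in\Theta^*$, minus its mean. This gives the representation. By the same property of coordinates, $A$ is continuous on $\Theta$ and differentiable at $\theta_0$, which gives $c_A$. Finally, the $l$th unit vector is a row of $A(\theta_l)$, so $N$ is a norm.
\end{proof}

\section{Proofs of the Sufficient Conditions}
\subsection{Proof of Proposition~\ref{prop:verify}}
(i) We have $n^{-1/2}\rho_{\theta_0}\le\omega_n^D$ and
\[
n^{-1}\overline\Delta(x,u)\le(1+\operatorname{diam}\Theta)\,\omega_n^D(x,u)+n^{-1}\norm{H(x)u}.
\]
The last term is negligible by the Cauchy--Schwarz inequality and Lemma~\ref{lem:crit}. Under finite rank, Lemma~\ref{lem:rank} gives $\omega_n^D\le n^{-1/2}\rho_{\theta_0}+c_An^{-1}\norm{f(x+u)-f(x)}$, which proves the converse.

(ii) If the H\"older exponent is $\alpha\in(0,1]$, then $\rho_{\theta_0}\le C\norm u^{1+\alpha}$. For $\norm\bu\le R$, H\"older's inequality gives $n^{-1/2}\sum_i\norm{u_i}^{1+\alpha}\le n^{-\alpha/2}R^{1+\alpha}$. Apply Lemma~\ref{lem:crit}.

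(iii) The first claim follows from
\[
\Gamma_R(t\overline\Delta)\le\E[\min\{1,t^2\ell_R^2\}]=2t^2\int_0^{1/t}s\Pr(\ell_R>s)\,ds=o(t).
\]
For the second, fix $c$ and $R$, and let $\ell=\ell_R+\norm H$. For $\norm u\le R$, we have $\sqrt n\,\omega_n^D\le\ell\norm u$, so $c\,\omega_n^D>\norm u^2$ requires $\norm u\le c\ell/\sqrt n$. Let $\psi_n(x)\le\ell(x)$ be the supremum of $\sqrt n\,\omega_n^D/\norm u$ over $0<\norm u\le\min\{R,c\ell/\sqrt n\}$, with $\psi_n=0$ if $\ell=0$. The contribution to $\psi_n$ from $\norm{\theta-\theta_0}\le n^{-1/4}$ tends to zero almost surely by assumption. The contribution from the other parameters is at most $\ell/(1+n^{1/4})$. Dominated convergence gives $n\Gamma_R(c\,\omega_n^D)\le c^2\E[\psi_n^2]/4\to0$.

(iv) Taylor's formula gives $\overline\Delta\le C_RD(x)\norm u$ for $\norm u\le R$, so the tail condition is sufficient by (iii). Norms on polynomials of bounded degree are equivalent, so $\sup_{\norm u\le1}\overline\Delta(x,u)\ge cD(x)$ for some $c>0$. Hence, $\Gamma_1(t\overline\Delta)\ge\Pr(ctD(x)\ge2)$, which proves necessity.\qed

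\subsection{Proof of Theorem~\ref{thm:cons}}
For large $R$, all global minimizers $(\theta,\bu)$ satisfy $\norm\bu\le Ra_n$ with limiting probability arbitrarily close to one. On this event, feasibility and Lemma~\ref{lem:crit} give
\[
\norm{\En[g(x,\theta)]}\le\sup_{\norm\bu\le Ra_n}\frac1n\sum_i\overline\Delta(x_i,u_i)=o_p(1).
\]
Thus, $\sup_{\theta\in\widehat\Theta_n}\norm{b(\theta)}\pto0$. Continuity, compactness, and uniqueness of the zero give consistency.

Under \cA{}, equation \eqref{eq:upper} allows $a_n=1$. Under the assumptions of \citet[Theorem~6.1]{Kato}, choose $\epsilon_n\downarrow0$ with $\widehat Q(\theta_0)\le\epsilon_n$ w.p.a.1, and set $a_n^2=n\epsilon_n$. By \eqref{eq:kato}, the supremum above is at most $R(\epsilon_n\En[L^2])^{1/2}+CR^2\epsilon_n=o_p(1)$. Lemma~\ref{lem:crit} gives the required negligibility.\qed

\subsection{Proof of Theorem~\ref{thm:an}}
Let $(\theta,\bu)$ be feasible with $\norm\bu\le R$, and write $h=\sqrt n(\theta-\theta_0)$. By \cD{} and Lemma~\ref{lem:crit}, uniformly over these pairs,
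\begin{equation}\label{eq:linear}
\norm{\sqrt n\,\En[g(x,\theta)]+L_n\bu}\le n^{-1/2}\sum_i\rho_\theta(x_i,u_i)\le(1+\norm h)\,o_p(1).
\end{equation}
Together with \eqref{eq:sep}, this gives $c_0\norm h\le\norm{Z_n}+R\norm{L_n}+(1+\norm h)o_p(1)$. Global minimizers have $\norm\bu=O_p(1)$ by \eqref{eq:upper}, so \eqref{eq:rate} follows.

Condition \cD{} implies \eqref{eq:small} for $\Theta_n=\{\theta\in\Theta:\sqrt n\norm{\theta-\theta_0}\le T\}$. Lemma~\ref{lem:feas} and \eqref{eq:mom} then give $2n\widehat Q(\theta_0+h/\sqrt n)\le J_n(h)+o_p(1)$ uniformly in $\norm h\le T$. For the reverse inequality, it is therefore enough to consider $\norm\bu\le R$ with $R$ large. Equations \eqref{eq:linear} and \eqref{eq:mom} give $L_n\bu=-(Z_n+Gh)+o_p(1)$, and hence
\[
\norm\bu^2\ge(L_n\bu)'(L_nL_n')^{-1}L_n\bu=J_n(h)+o_p(1).
\]
This proves \eqref{eq:exp}.

The minimizer of $J_n$ is $h_n^*=-\Pi Z_n=O_p(1)$. For $\widehat h=\sqrt n(\widehat\theta_n-\theta_0)$, optimality, \eqref{eq:rate}, and \eqref{eq:exp} give
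\[
(\widehat h-h_n^*)'G'M^{-1}G(\widehat h-h_n^*)=J_n(\widehat h)-J_n(h_n^*)\le o_p(1),
\]
which proves \eqref{eq:lin}.

For the multiplier, let $\widehat v=L_n\widehat\bu=-(I-G\Pi)Z_n+o_p(1)$. We have shown that $\norm{\widehat\bu}^2=\widehat v'M^{-1}\widehat v+o_p(1)$. Expanding the square gives
\begin{equation}\label{eq:uhat}
\norm{\widehat\bu-L_n'M^{-1}\widehat v}^2=o_p(1).
\end{equation}
By continuity, we can slow the decay of $\eta_n$ and shrink $B_n$ so that $\norm{\partial_{z'}g(x+u,\theta)-H(x)}\le\eta_n$ whenever $x\in B_n$ and $\norm u,\norm{\theta-\theta_0}\le n^{-1/5}$. When $\norm{\widehat\bu}\le R$, the set $\I=\{i:x_i\in B_n,\ \norm{\widehat u_i}\le n^{-1/5}\}$ is $R$-large. The Jacobian of the constraint with respect to $(u_i)_{i\in\I}$ thus has full row rank w.p.a.1. Lagrange's theorem, applied to the interior adjusted values, gives $\widehat\lambda$. Restricting \eqref{eq:uhat} to $\I$, we obtain
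\[
\norm{M_\I^{1/2}(\sqrt n\,\widehat\lambda-M^{-1}\widehat v)}\le\eta_n\sqrt n\norm{\widehat\lambda}+o_p(1),
\]
which proves \eqref{eq:mult}.\qed

\section{Proofs of Necessity}
\subsection{Construction of the Recentering}
We use the notation of Lemma~\ref{lem:rank}.

\begin{lemma}\label{lem:block}
Let $d_g>d_\theta$ and $\epsilon>0$. There are a recentering, with mean $\widetilde b=b+m$, and an $\epsilon'\in(0,\epsilon)$ with the following property. For every continuous $v:[0,1]\to\R^k$ with $\norm{v(0)}\le\epsilon'$ and $\norm{v(1)}\ge\epsilon$, there are $s<1$ and $\theta\in\Theta$ such that
\[
\widetilde b(\theta)+A(\theta)v(s)=0.
\]
If $d_g=d_\theta+1$, then $m$ can be chosen infinitely differentiable.
\end{lemma}

\begin{proof}
We first show that any continuous, nowhere zero values of $\widetilde b$ can be prescribed on finitely many disjoint closed cubes in $\Theta^*$. Enclose the cubes in slightly larger, disjoint, concentric cubes in $\Theta^*$, and set $\widetilde b=b$ outside these. The prescribed map on an inner boundary and $b$ on the outer boundary both extend to their cubes without zeros. They are therefore null-homotopic in $\R^{d_g}\setminus\{0\}$. This space is path connected because $d_g\ge2$, so the two maps are homotopic. A homotopy defines $\widetilde b$ on the shell between the cubes.

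\emph{General case.} Let $S$ be the sphere of radius $\epsilon/2$ in $\R^k$. For each $v\in S$, some $\theta\in\Theta^*$ has $A(\theta)v\ne0$. By continuity and compactness, there are finitely many closed balls $K_j$ covering $S$ and disjoint closed cubes $C_j\subset\Theta^*$ such that $A(\theta)v\ne0$ on $C_j\times K_j$. Let $\gamma_j:C_j\to K_j$ be a continuous surjection, which exists by Peano's construction, and prescribe $\widetilde b(\theta)=-A(\theta)\gamma_j(\theta)$ on $C_j$. Take $\epsilon'=\epsilon/4$. The path meets $S$ at some $s<1$, and then $v(s)=\gamma_j(\theta)$ for some $j$ and $\theta\in C_j$.

\emph{The case $d_g=d_\theta+1$.} Choose $\eta>0$ so that $\norm v\ge\epsilon$ implies $N(v)>2\eta$. Choose $\epsilon'<\epsilon$ so that $\norm v\le\epsilon'$ implies $N(v)\le\eta/2$. For each $l\le k$, $j\le d_g$, and $\sigma\in\{-1,1\}$, take a cube $C_{lj\sigma}\subset\Theta^*$ so close to $\theta_l$ that $\norm{(A(\theta)-A(\theta_l))v}_\infty\le N(v)/4$ on it for all $v$. Take these cubes to be disjoint. On $C_{lj\sigma}$, let the $j$th coordinate of $\widetilde b$ be $-\sigma\eta$. Let its other $d_\theta$ coordinates be those of $\theta$, each rescaled affinely to range over $[-3\eta,3\eta]$.

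Given a path, let $s^*\in(0,1)$ be the first time at which $N(v(s))=2\eta$. Choose $(l,j,\sigma)$ with $\sigma(A(\theta_l)v(s^*))_j=2\eta$. Consider $\Psi(\theta,s)=\widetilde b(\theta)+A(\theta)v(s)$ on the $d_g$-dimensional box $C_{lj\sigma}\times[0,s^*]$. On this box, $\norm{A(\theta)v(s)}_\infty\le5\eta/2$. Each coordinate of $\Psi$ other than the $j$th is therefore at most $-\eta/2$ on one face and at least $\eta/2$ on the opposite face. We also have
\[
\sigma\Psi_j(\theta,0)\le-3\eta/8,\qquad\sigma\Psi_j(\theta,s^*)\ge\eta/2.
\]
The Poincar\'e--Miranda theorem states that a continuous map on a box has a zero if each coordinate has opposite signs on its own pair of opposite faces. It gives the required $(\theta,s)$.

These sign conditions survive any change in $\widetilde b$ of uniform size less than $\eta/4$. The function $m=\widetilde b-b$ is continuous with compact support in $\Theta^*$, and $\norm{\widetilde b}$ is bounded away from zero on compact subsets of $\Theta^*$. A sufficiently fine mollification of $m$ therefore defines a recentering with the same property.
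\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If \cC{} holds, every recentering satisfies \cD{} by Proposition~\ref{prop:verify}(i), and Theorem~\ref{thm:an} gives (c). Statement (c) implies (b). It remains to prove \eqref{eq:incons} when \cC{} fails.

Let $v(\bu)=n^{-1}\sum_if(x_i+u_i)$. The law of large numbers gives $v(0)\pto0$. By Lemma~\ref{lem:rank}, $n^{-1}\norm{f(x+u)-f(x)}$ is not negligible. Parts (i) and (ii) of Lemma~\ref{lem:half} give $R,\epsilon_0>0$ and events $E_n$ on which some adjustment satisfies
\begin{equation}\label{eq:shift}
\norm\bu\le R,\qquad\norm{v(\bu)-v(0)}\ge\epsilon_0.
\end{equation}
These events are determined by the first half, and their probabilities are bounded away from zero along a subsequence. We work along that subsequence.

Let $\gamma>0$ be the smallest singular value of $G$. Apply Lemma~\ref{lem:block} with $\epsilon=\min\{\epsilon_0/2,\gamma/(4c_A)\}$. In the recentered model, $(\theta,\bu)$ is feasible exactly when $\widetilde b(\theta)+A(\theta)v(\bu)=0$.

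Suppose that $\norm{v(0)}\le\epsilon'$, as is the case w.p.a.1. If an adjustment has $\norm{v(\bu)}\ge\epsilon$, we can apply Lemma~\ref{lem:block} to the path $s\mapsto v(s\bu)$, because $\X$ is convex. It shows that a strictly shorter adjustment $s\bu$ is feasible at some parameter. No global minimizer can therefore have $\norm{v(\bu)}\ge\epsilon$. The same argument applies to the adjustment in \eqref{eq:shift} and yields a feasible pair of norm at most $R$. Hence, on $E_n$, global minimizers exist, and each of them satisfies
\begin{equation}\label{eq:both}
\norm{\widehat\bu}\le R,\qquad\norm{v(\widehat\bu)}<\epsilon.
\end{equation}

Choose $\delta>0$ so that $\norm{\widetilde b(\theta)-G(\theta-\theta_0)}\le\gamma\norm{\theta-\theta_0}/4$ for $\norm{\theta-\theta_0}<\delta$. Suppose that a feasible pair $(\theta,\widehat\bu)$ satisfies \eqref{eq:both} and $\norm{\theta-\theta_0}<\delta$, and write $h=\sqrt n(\theta-\theta_0)$. By \cDz{} and Lemma~\ref{lem:crit},
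\[
\sqrt nA(\theta_0)v(\widehat\bu)=n^{-1/2}\sum_ig(x_i+\widehat u_i,\theta_0)=Z_n+L_n\widehat\bu+o_p(1)
\]
uniformly. Moreover, $\sqrt n\norm{(A(\theta)-A(\theta_0))v(\widehat\bu)}\le c_A\epsilon\norm h\le\gamma\norm h/4$. With $K=R\norm M^{1/2}+1$, feasibility therefore implies, outside an event of vanishing probability,
\begin{equation}\label{eq:cone}
\norm{Z_n+Gh}\le\frac\gamma2\norm h+K\le\frac12\norm{Gh}+K.
\end{equation}
Since $d_g>d_\theta$, there is a vector $\zeta$ with $G'\zeta=0$ and $\norm\zeta>2K+2$. If $\norm{Z_n-\zeta}<1$, then for every $h$,
\[
\norm{Z_n+Gh}\ge\frac12(\norm\zeta+\norm{Gh})-1>\frac12\norm{Gh}+K,
\]
which contradicts \eqref{eq:cone}. By Lemma~\ref{lem:half}(iii), the probability of $E_n\cap\{\norm{Z_n-\zeta}<1\}$ has a positive lower limit. This proves \eqref{eq:incons}.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}
Sufficiency in (ii) is part of Theorem~\ref{thm:an}. The proof of \eqref{eq:exp} at $h=0$ uses only \cDz{}, which gives sufficiency in (i). Necessity rests on the following claim.

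\medskip\noindent\emph{Claim.} Fix $h$ and set $\vartheta_n=\theta_0+h/\sqrt n$. Suppose that $h=0$ or that $g$ has finite rank. If $2n\widehat Q(\vartheta_n)-J_n(h)\pto0$, then $n^{-1/2}\rho_{\vartheta_n}$ is negligible.
\medskip

We first check \eqref{eq:small} for $\Theta_n=\{\vartheta_n\}$. We already know it for $h=0$. Under finite rank, choose $\eta_n$ and $B_n$ so that, in addition, $\norm{f(x+u)-f(x)}\le\eta_n$ for $x\in B_n$ and $\norm u\le n^{-1/5}$. The supremum in \eqref{eq:small} is then at most $\eta_n(R'+c_A\norm h)$.

Suppose that $n^{-1/2}\rho_{\vartheta_n}$ is not negligible, and take $R$, $\epsilon$, and $\bu$ from Lemma~\ref{lem:half}(i). The set $\I=\{i:x_i\in B_n,\ \norm{u_i}\le n^{-1/5}\}$ is $R$-large. Replace $u_i$ by zero on $\I$. By \eqref{eq:small}, this reduces $n^{-1/2}\sum_i\rho_{\vartheta_n}(x_i,u_i)$ by $o_p(1)$. By \eqref{eq:large}, the remaining adjustment has $n^{-1/2}\sum_i\norm{H_iu_i}=o_p(1)$. Thus,
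\[
n^{-1/2}\sum_i\norm{\Delta(x_i,u_i,\vartheta_n)}>\epsilon/2
\]
with probability bounded away from zero along the subsequence. Keep the subset of indices given by Lemma~\ref{lem:half}(ii). Then scale the adjustment toward zero until $v^*=n^{-1/2}\sum_i\Delta(x_i,u_i,\vartheta_n)$ has norm exactly $\epsilon_1=\epsilon/(4d_g)$.

One of the $2d_g$ signed coordinate vectors $e$ satisfies $e'v^*\ge\epsilon_1/\sqrt{d_g}$. After passing to a further subsequence, there is therefore a fixed $e$ for which the following event $E_n$ has probability bounded away from zero. Some adjustment supported on the first half has norm at most $R$, moves at most $R^2n^{2/5}$ observations in $B_n$, and satisfies $\norm{v^*}=\epsilon_1$ and $e'v^*\ge\epsilon_1/\sqrt{d_g}$. This event is determined by the first half.

On $E_n$, apply Lemma~\ref{lem:feas} to the unmoved observations in $B_n$, with $Y=\sqrt n\,\En[g(x,\vartheta_n)]+v^*$. The two adjustments have disjoint supports, and their sum is feasible at $\vartheta_n$. By \eqref{eq:mom},
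\[
2n\widehat Q(\vartheta_n)-J_n(h)\le R^2+2(Z_n+Gh)'M^{-1}v^*+\norm{M^{-1}}\epsilon_1^2+o_p(1).
\]
If $\norm{Z_n+Gh+KMe}<1$, the second term is at most $-2K\epsilon_1/\sqrt{d_g}+2\norm{M^{-1}}\epsilon_1$. For a large constant $K$, the right-hand side is then at most $-1+o_p(1)$. By Lemma~\ref{lem:half}(iii), this occurs jointly with $E_n$ with probability bounded away from zero. This contradiction proves the claim.

For (i), suppose that $2n\widehat Q(\theta_0)\dto Z'M^{-1}Z$. Since $J_n(0)$ has the same limit, the bounded variable $e^{-2n\widehat Q(\theta_0)}-e^{-J_n(0)}$ has expectation tending to zero. Its negative part tends to zero in probability by \eqref{eq:upper}, so the variable itself does. Tightness of $J_n(0)$ gives $2n\widehat Q(\theta_0)-J_n(0)\pto0$, and the claim gives \cDz{}.

For (ii), let $\dot g_l(z)$ be the derivative of $g$ with respect to the $l$th coordinate of $\theta$. Apply the claim at zero and at the $l$th unit vector. It shows that
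\[
n^{-1}\norm{\dot g_l(x+u)-\dot g_l(x)}\le n^{-1/2}(\rho_{\vartheta_n}+\rho_{\theta_0})
\]
is negligible. Since $\omega_n^D\le n^{-1/2}\rho_{\theta_0}+n^{-1}\sum_l\norm{\dot g_l(x+u)-\dot g_l(x)}$, Condition \cD{} follows.\qed

\section{Proof of Theorem~\ref{thm:iv}}
\subsection{The Gaussian Case}
The moments have finite rank, and $H$ is linear. Because $\theta_0$ is interior and $\Theta$ is bounded, the function in Proposition~\ref{prop:verify}(iv) satisfies
\[
c\norm r\le D(x)\le C(1+\norm w+|\varepsilon|+\norm r).
\]
Since $w$ and $\varepsilon$ are integrable, \cC{} is equivalent to $s\Pr(\norm r>s)\to0$. Part (i) follows from Proposition~\ref{prop:verify} and Theorem~\ref{thm:an}.

\subsection{A Relative Approximation to the Cost}
Write $\theta=\theta_0+h/\sqrt n$, $\widehat G=-\En[wr']$, and $S_n=n^{-2}\sum_ir_ir_i'$. Let $Y_n(h)=Z_n+\widehat Gh$. Because the moments are quadratic in $z$, the constraint can be written as
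\[
Y_n(h)+L\bu+q(\bu)=0.
\]
Here, $L$ is linear, $q$ is continuous, $\norm{q(\bu)}\le C\norm\bu^2/\sqrt n$ uniformly in $\theta$, and
\begin{equation}\label{eq:Mn}
LL'=M_n(h)=\Bigl(\En[\varepsilon^2]-2n^{-3/2}\sum_i\varepsilon_ir_i'h+h'S_nh\Bigr)I+(1+\norm\theta^2)\En[ww'].
\end{equation}
The scalar multiplying $I$ equals $\En[(y-r'\theta)^2]\ge0$. Since $\Omega_g$ is nonsingular, so is $\E[ww']$. The eigenvalues of $M_n(h)$ are therefore uniformly bounded away from zero w.p.a.1.

Let $|v|_*^2=v'M_n(h)^{-1}v$ and $F=F_n(h)=|Y_n(h)|_*^2$. After enlarging $C$, we have $|q(\bu)|_*\le C\norm\bu^2/\sqrt n$. We also have $|L\bu|_*\le\norm\bu$. Suppose that $16C^2F\le n$. The map $v\mapsto-Y_n(h)-q(L'M_n(h)^{-1}v)$ sends the ball $|v|_*\le2\sqrt F$ into itself. A fixed point gives a feasible adjustment $L'M_n(h)^{-1}v$ of norm $|v|_*\le\sqrt F+4CF/\sqrt n$. Conversely, every feasible adjustment with $\norm\bu\le2\sqrt F$ satisfies $\sqrt F\le\norm\bu+4CF/\sqrt n$. Therefore,
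\begin{equation}\label{eq:rel}
2n\widehat Q(\theta_0+h/\sqrt n)=(1+o_p(1))F_n(h)
\end{equation}
uniformly on any set on which $\sup F_n=O_p(1)$. Bounded sets have this property.

For any $K>0$, the cross term in \eqref{eq:Mn} satisfies
\[
n^{-3/2}\Bigl|\sum_i\varepsilon_ir_i'h\Bigr|\le n^{-1/2}K\norm h\,\En[|\varepsilon|]+\bigl(\En[\varepsilon^21\{\norm r>K\}]\bigr)^{1/2}(h'S_nh)^{1/2}.
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that it is $o_p(1)(1+h'S_nh)$ uniformly on bounded sets. On such sets, \eqref{eq:rel} thus also holds with $F_n$ replaced by
\[
\widetilde F_n(h)=Y_n(h)'\bigl(M+(h'S_nh)I\bigr)^{-1}Y_n(h).
\]

\subsection{The Tail Bound}
If the tail condition fails, then $n\Pr(\norm r>n)$ is bounded away from zero along a subsequence. So is the probability of $E_n=\{\max_{i\le\lceil n/2\rceil}\norm{r_i}>n\}$.

Define $\kappa_n$ by $1/\kappa_n=\max\{h'S_nh:\norm{\widehat Gh}=1\}$. On $E_n$, we have $\norm{S_n}\ge1$, and hence $0<\kappa_n\le\norm{\widehat G}^2$ whenever $\widehat G$ has full column rank. Let $\beta=\norm G+1$ and $a=\beta^2\norm M$. For $T\ge1$, define
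\[
U_T=\{z\in\R^{d_g}:a+3<\norm z^2<a+4,\ \norm{G'z}<1/(2T)\}.
\]
These open sets lie in a fixed ball. Since $d_g>d_\theta$, their volumes are at least a positive multiple of $T^{-d_\theta}$.

Work on $E_n\cap\{Z_n\in U_T\}$. Outside an event of vanishing probability, $\norm{\widehat G}\le\beta$ and $\norm{\widehat G'Z_n}\le1/T$. For $\norm h\le T$, it follows that
\[
\frac{\widetilde F_n(h)}{\kappa_n}\ge\frac{\norm{Y_n(h)}^2}{\kappa_n\norm M+\kappa_nh'S_nh}\ge\frac{a+1+\norm{\widehat Gh}^2}{a+\norm{\widehat Gh}^2}\ge1+\delta_T,\qquad\delta_T=\frac1{a+\beta^2T^2}.
\]
Now let $h_1$ be $T_1$ times a maximizer in the definition of $\kappa_n$. For a sufficiently large constant $T_1$,
\[
\frac{\widetilde F_n(h_1)}{\kappa_n}\le\frac{\norm{Y_n(h_1)}^2}{T_1^2}\le\Bigl(1+\frac{\sqrt{a+4}}{T_1}\Bigr)^2\le1+\frac{\delta_T}2.
\]
The vector $h_1$ lies in a fixed bounded set w.p.a.1. By the relative approximation, its cost is strictly below the cost at every $\norm h\le T$. The set $\widehat\Theta_n$ is closed, so its distance from $\theta_0$ exceeds $T/\sqrt n$. Lemma~\ref{lem:half}(iii) now gives the bound in part (ii). By the portmanteau theorem, this bound is incompatible with a Gaussian limit.

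\subsection{The Non-Gaussian Limit}
Under the hypothesis of part (iii), $S_n\ge\max_ir_i^2/n^2\pto\infty$. Equation \eqref{eq:Mn} and the Cauchy--Schwarz inequality give
\[
\norm{M_n(h)-h^2S_nI}\le O_p(1)\bigl(1+|h|S_n^{1/2}\bigr)
\]
uniformly over $\theta\in\Theta$. For fixed $\eta>0$, we therefore have, uniformly,
\begin{align*}
S_nF_n(h)&=(1+o_p(1))\norm{Z_n/h+\widehat G}^2&&\text{for }|h|\ge\eta,\\
S_nF_n(h)&\ge(1+o_p(1))\max\{0,\norm{Z_n}/\eta-\norm{\widehat G}\}^2&&\text{for }|h|\le\eta.
\end{align*}
The first line shows that $F_n=o_p(1)$ uniformly on $|h|\ge\eta$. Hence, \eqref{eq:rel} holds uniformly over all of $\Theta$.

Let $t_n=-\widehat G'Z_n/\norm{Z_n}^2$. Then,
\begin{equation}\label{eq:square}
\norm{tZ_n+\widehat G}^2=\norm{Z_n}^2(t-t_n)^2+\norm{t_nZ_n+\widehat G}^2,
\end{equation}
and the last term is at most $\norm{\widehat G}^2$. The limits in distribution of $\norm{Z_n}$ and $t_n$ are almost surely nonzero. For small $\eta$, with limiting probability arbitrarily close to one, the value $h=1/t_n$ corresponds to a point of $\Theta$, satisfies $|h|\ge\eta$, and has a lower cost than every $|h|\le\eta$. On that event, $\widehat h=\sqrt n(\widehat\theta_n-\theta_0)$ satisfies $|\widehat h|>\eta$. Comparing its cost with that at $1/t_n$ through \eqref{eq:square} gives $1/\widehat h=t_n+o_p(1)$. The continuous mapping theorem yields $\widehat h\dto-Z'Z/(G'Z)$.\qed

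\end{document}
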